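# Optimization Method for Prices under Cannibalization: Sample Complexity Polynomial in the Number of Unit-Demand Customer Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows how to optimize prices from noisy sales without submodularity or a parametric demand model. There are $n$ products with $m$ price levels each. Customers are drawn independently, and each buys at most one product according to a preference order. The seller may try any price vector and sees which product is sold.

For every mixture of $K$ preference orders, $\mathrm{poly}(n,m,K)/\varepsilon^2$ customers suffice, up to logarithms, to estimate demand at all $m^n$ price vectors and hence to find $\varepsilon$-optimal prices. No separation, randomness or identifiability of the orders is assumed. For an arbitrary distribution of orders and fixed $m$ and $\varepsilon$, the same method needs $\exp(O(n^{1/3}\log^2 n))$ customers. This improves the exponent $\sqrt n$ known for learning random utility models.

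For $K$ market states with conditionally independent integer valuations, two-point feedback gives a polynomial bound, whereas single-point feedback can require $n^{\Omega(\log n)}$ customers. These bounds count customers. The final search over price vectors takes exponential time.

## TECHNICAL FIELD

This paper concerns optimization with a noisy evaluation oracle, and in particular the choice of prices and assortments for products that take sales from one another.

## BACKGROUND ART

Patent Literature 1 minimizes a submodular function with error $O(n^{3/2}/\sqrt T)$ from $T$ noisy evaluations, and it also considers multiple-point feedback. Its motivating application is the choice of discounts under cannibalization. For that application it relies on Non Patent Literature (NPL) 1, which gives a demand model in which the negative profit is submodular.

The standard nonparametric description of cannibalization is a distribution over preference orders, also called a random utility model. NPL 2 recovers a sparse distribution under identifiability conditions. NPL 3 and NPL 4 reconstruct sparse models from exact choice probabilities. NPL 4 also asks whether polynomially many noisy, adaptively collected choices suffice, and explains that inclusion–exclusion can amplify noise exponentially. Its polynomial guarantee concerns the top positions of the frequent orders and assumes that these orders are uniformly random. For unrestricted distributions, the best previous bound known to us for learning all assortments to constant accuracy is $\exp(\tilde O(\sqrt n))$ (NPL 5).

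Polynomial bounds are known for a single logit model (NPL 6), for logit mixtures under identifiability conditions (NPL 7), and for pricing with independent valuations (NPL 8). NPL 9 learns a multivariate distribution function from one-bit feedback, with a bound exponential in the dimension.

The proofs below borrow the following ideas.

- The prefix and suffix tables come from the learning of weighted automata (NPL 10).
- The use of a positive semidefinite table to certify values outside it is the idea of flat extension (NPL 11).
- The first-order correction is that of doubly robust estimation (NPL 12).
- The log-determinant potential and its bound by projection come from bandit theory (NPL 13).
- The approximation arguments in Examples 2-2 and 2-3 adapt NPL 14 and NPL 15, respectively.
- The lower bound uses the standard parity argument for statistical queries (NPL 16).

## CITATION LIST

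### Patent Literature

Patent Literature 1: S. Ito, US 12,271,837 B2, 2025. See also S. Ito, Submodular function minimization with noisy evaluation oracle, NeurIPS 2019.

### Non Patent Literature

1. S. Ito and R. Fujimaki, Large-scale price optimization via network flow, NIPS 2016.
2. V. Farias, S. Jagabathula and D. Shah, A nonparametric approach to modeling choice with limited data, Management Science, 2013.
3. F. Chierichetti, R. Kumar and A. Tomkins, Discrete choice, permutations, and reconstruction, SODA 2018.
4. F. Susan, N. Golrezaei, E. Emamjomeh-Zadeh and D. Kempe, Active learning for non-parametric choice models, arXiv:2208.03346.
5. F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins, Tight bounds for learning RUMs from small slates, NeurIPS 2024.
6. F. Chierichetti et al., Learning multinomial logits in $O(n\log n)$ time, arXiv:2601.04423.
7. S. Oh and D. Shah, Learning mixed multinomial logit model from ordinal data, arXiv:1411.0073; W. Tang, Learning an arbitrary mixture of two multinomial logits, arXiv:2007.00204.
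8. Y. Teng and Y. Wang, Learning optimal posted prices for a unit-demand buyer, 2025.
9. M. Castiglioni, A. Lunghi and A. Marchesi, The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms, arXiv:2602.10868.
10. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio, Learning functions represented as multiplicity automata, J. ACM, 2000.
11. R. Curto and L. Fialkow, Solution of the truncated complex moment problem for flat data, Memoirs of the AMS, 1996.
12. N. Kallus and M. Uehara, Double reinforcement learning for efficient off-policy evaluation in Markov decision processes, JMLR, 2020.
13. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, Improved algorithms for linear stochastic bandits, NIPS 2011; S. Vakili, K. Khezeli and V. Picheny, On information gain and regret bounds in Gaussian process bandits, AISTATS 2021.
14. I. Diakonikolas, D. Kane and L. Ren, Faster algorithms for agnostically learning disjunctions and their implications, arXiv:2504.15244.
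15. E. Blais, R. O'Donnell and K. Wimmer, Polynomial regression under arbitrary product distributions, Machine Learning, 2010.
16. M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM, 1998; V. Feldman, A complete characterization of statistical query learning with applications to evolvability, FOCS 2009.
17. A. Aouad, V. Farias, R. Levi and D. Segev, The approximability of assortment optimization under ranking preferences, Operations Research, 2018.
18. D. Chakrabarty and Z. Huang, Testing coverage functions, ICALP 2012.

## SUMMARY

### Technical Problem

Cannibalization alone does not make the negative profit submodular. Suppose that one customer will buy either of two products, but only at a discount, and that each sale earns $w>0$. As a function of the discounted set, the profit satisfies
$$f(\emptyset)=0,\qquad f(\{1\})=f(\{2\})=f(\{1,2\})=w,$$
so $-f$ is not submodular. The problem is to decide whether rational customer behavior by itself allows the best of exponentially many price vectors to be found from few noisy sales.

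### Solution to Problem

Suppose that product $i$ has the same price in two price vectors. A customer would buy $i$ under both vectors exactly when she would buy it under their coordinatewise minimum. One sale therefore measures an inner product between two purchase events.

The method uses such inner products to certify linear relations between purchase events, and it chains these relations to reach price vectors that were never tried. Because the relations hold in $L^2$, their errors add instead of multiplying. The customer types are never recovered.

### Advantageous Effects

The table lists the number of rounds that suffice to estimate demand at every price vector within $\varepsilon$ in $\ell_1$, with failure probability $\delta$. All rows assume unit demand, independent rounds and freedom to try any price vector. The notation $\tilde O$ hides powers of $\log(nm/(\varepsilon\delta))$, and the second and third rows take $\delta$ fixed.

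| Population | Feedback per round | Rounds |
|---|---|---|
| Any $K$ preference orders | One choice | $\tilde O(n^9m^2K^3/\varepsilon^2)$ |
| Any distribution of orders | One choice | $\exp(O(n^{1/3}\log(nm)\log(n/\varepsilon)))$ |
| $K$ segments, independent utilities within each | One choice | $K^3\exp(O(\log^2(nm/\varepsilon)))$ |
| $K$ states, independent valuations in $\{0,\dots,m-1\}$ within each | Two choices in the same state | $\tilde O(n^8m^3K^3/\varepsilon^2)$ |
| $K$ logit segments, products can be withdrawn | At most three choices in expectation, in the same segment | $\tilde O(n^9m^2K^3/\varepsilon^2)$ |

The first three rows are attained by one algorithm that is told nothing about the population. Theorem 5 shows that the fourth row has no polynomial analogue with one choice per round.

## DESCRIPTION OF EMBODIMENTS

Throughout, $n,m\ge2$ and $\varepsilon,\delta,\eta\in(0,1/2]$. Logarithms are natural unless a base is shown.

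### First Example Embodiment

This embodiment gives the method in an abstract form. The later embodiments apply it to sales.

#### ⟨Problem Setting⟩

Let $(\Omega,\nu)$ be a measure space with $\nu(\Omega)\le1$. Inner products and norms of functions are those of $L^2(\nu)$. For $j\in[n]$ and $a\in[m]$, let $g_{j,a}:\Omega\to[0,1]$ be measurable, with $g_{j,m}=1$. For $x\in[m]^n$ put
$$\varphi(x)=\prod_{j=1}^n g_{j,x_j},\qquad F(x)=\int\varphi(x)\,d\nu .$$
The algorithm knows neither $\nu$ nor the functions $g_{j,a}$. It receives a sequence of requests $x$, which may be adaptive and of unlimited length, and it must estimate each $F(x)$.

For a family $\mathcal C$ of functions, let $\dim_\eta\mathcal C$ be the least $d\ge1$ such that some subspace of dimension at most $d$ is within distance $\eta$ of every member of $\mathcal C$.

**⟨Assumption 1⟩** Given any $x,y\in[m]^n$, an oracle returns a number in $[0,1]$ whose conditional expectation, given the past, is $\langle\varphi(x),\varphi(y)\rangle$.

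#### ⟨Prefix and Suffix Tables⟩

Write
$$x^{\le j}=(x_1,\dots,x_j,m,\dots,m),\qquad x^{>j}=(m,\dots,m,x_{j+1},\dots,x_n).$$
The algorithm keeps a list $t_1,\dots,t_r\in[m]^n$, in which repetitions are allowed. For $0\le j\le n$, define linear maps from $\mathbb R^r$ to $L^2(\nu)$ by
$$A_jc=\sum_{k=1}^r c(k)\,\varphi(t_k^{\le j}),\qquad B_jc=\sum_{k=1}^r c(k)\,\varphi(t_k^{>j}).$$
If $e$ is the first unit vector, then $A_0e=B_ne=1$.

For $j\in[n]$ and $a\in[m]$, let $\Gamma_{j,a}$ be the Gram matrix of the $5r$ columns of
$$[\,g_{j,a}A_{j-1},\ \ A_j,\ \ B_j,\ \ g_{j,a}B_j,\ \ B_{j-1}\,].$$
Each column has the form $\varphi(y)$, so the oracle can estimate every entry.

#### ⟨Procedure of Optimization Method⟩

Set $\lambda=\varepsilon/(6n)$. The list has a capacity $N$, initially $2$. Put
$$s_N=\left\lceil 2\lambda^{-2}\bigl(23N+\log(nm/\delta)\bigr)\right\rceil .$$

**Step S1.** Start with the one-element list $t_1=(m,\dots,m)$. Whenever an entry of some $\Gamma_{j,a}$ is created, estimate it by averaging $s_N$ fresh oracle calls. Transposed entries are estimated separately. Let $\hat\Gamma_{j,a}$ be the symmetric part of the matrix of estimates.

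**Step S2.** Given a request $x$, write $\hat\Gamma_j=\hat\Gamma_{j,x_j}$. For vectors $c_0,\dots,c_n,c'_0,\dots,c'_n\in\mathbb R^r$ with $c_0=c'_n=e$, put
$$\alpha_j=(c_{j-1},-c_j,0,0,0),\qquad \beta_j=(0,0,0,c'_j,-c'_{j-1}),\qquad \gamma_j=(0,0,c'_j,0,0).$$
Minimize
$$Q=\sum_{j=1}^n\Bigl[\alpha_j^\top(\hat\Gamma_j+2\lambda I)\alpha_j+\beta_j^\top(\hat\Gamma_j+2\lambda I)\beta_j\Bigr].$$
If some $\hat\Gamma_j+2\lambda I$ is not positive definite, declare failure. Otherwise the minimizer solves a linear system in $2nr$ unknowns.

**Step S3.** If $\min Q\le12\lambda$, use the minimizer to answer
$$\hat F(x)=\sum_{j=1}^n\bar\alpha_j^\top\hat\Gamma_j\gamma_j,$$
where $\bar\alpha_j=\alpha_j$ for $j<n$ and $\bar\alpha_n=(c_{n-1},0,0,0,0)$.

**Step S4.** Otherwise, if $r<N$, append $x$ to the list and estimate the new entries. If instead $r=N$, double $N$, discard the list and the estimates, and perform S1 again. In either case return to S2 with the same $x$.

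**⟨Auxiliary Theorem 1⟩** With probability at least $1-\delta$, we have $\|\hat\Gamma_{j,a}-\Gamma_{j,a}\|_{\rm op}\le\lambda$ for all $j,a$ at all times.

*Proof.* Fix $N,j,a$. Place the estimation errors, before symmetrization, in a $5N\times5N$ matrix $E$, indexed by block and list position. Entries not yet created are zero. Each entry is filled at most once.

Fix unit vectors $y,z$. Since $\sum_{p,q}y_p^2z_q^2=1$, the maximal Azuma–Hoeffding inequality gives
$$\Pr[\,y^\top Ez\text{ ever exceeds }\lambda/2\,]\le \exp(-s_N\lambda^2/2).$$
The unit sphere has a $1/4$-net of size at most $9^{5N}$, and $\|E\|_{\rm op}\le2\max y^\top Ez$ over pairs of net points. Hence $\|E\|_{\rm op}$ ever exceeds $\lambda$ with probability at most
$$9^{10N}e^{-23N}\frac{\delta}{nm}\le\frac{\delta}{nmN}.$$
Sum over $j$, $a$ and $N=2,4,8,\dots$. Symmetrization does not increase the operator norm. ∎

The rest of the analysis is deterministic and takes place on this event, on which S2 never fails. For a request $x$ and any admissible coefficients, write
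$$g_j=g_{j,x_j},\qquad u_j=\varphi(x^{\le j}),\qquad v_j=\varphi(x^{>j}),\qquad X_j=A_jc_j,\qquad Y_j=B_jc'_j.$$
Then $u_j=g_ju_{j-1}$, $v_{j-1}=g_jv_j$, $X_0=u_0=1$ and $Y_n=v_n=1$. Define the residuals
$$R_j=g_jX_{j-1}-X_j,\qquad S_j=g_jY_j-Y_{j-1}.$$
These are the functions with coefficient vectors $\alpha_j$ and $\beta_j$. Therefore
$$Q_1+\lambda Q_2\le Q\le Q_1+3\lambda Q_2,\tag{1}$$
where
$$Q_1=\sum_j\bigl(\|R_j\|^2+\|S_j\|^2\bigr),\qquad Q_2=\sum_j\bigl(|\alpha_j|^2+|\beta_j|^2\bigr).$$

**⟨Auxiliary Theorem 2⟩** Every answer given in S3 satisfies $|\hat F(x)-F(x)|\le\varepsilon$.

*Proof.* Let $\Psi$ be the answer computed from the same coefficients and the true Gram matrices. Thus
$$\Psi=\langle X_n,Y_n\rangle+\sum_{j=1}^n\langle R_j,Y_j\rangle .$$
Since $\langle R_j,v_j\rangle=\langle X_{j-1},v_{j-1}\rangle-\langle X_j,v_j\rangle$ and $\langle X_0,v_0\rangle=F(x)$, telescoping gives
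$$F(x)=\langle X_n,v_n\rangle+\sum_{j=1}^n\langle R_j,v_j\rangle .$$
As $Y_n=v_n$, it follows that
$$\Psi-F(x)=\sum_{j=1}^n\langle R_j,\,Y_j-v_j\rangle.\tag{2}$$

Next, $Y_{j-1}-v_{j-1}=g_j(Y_j-v_j)-S_j$. Multiplication by $g_j$ is a contraction, so backward induction gives $\|Y_j-v_j\|\le\sum_l\|S_l\|$ for every $j$. By (2) and the Cauchy–Schwarz inequality,
$$|\Psi-F(x)|\le\Bigl(\sum_j\|R_j\|\Bigr)\Bigl(\sum_j\|S_j\|\Bigr)\le\frac n2Q_1 .$$

Finally, $|\bar\alpha_j|\le|\alpha_j|$ and $|\gamma_j|\le|\beta_j|$, so
$$|\hat F(x)-\Psi|\le\lambda\sum_j|\alpha_j||\beta_j|\le\frac\lambda2Q_2 .$$
By (1), the total error is at most $nQ/2\le6n\lambda=\varepsilon$. ∎

To measure progress, define
$$\Phi=\sum_{j=1}^n\log\det(I+\lambda^{-1}A_j^*A_j)+\sum_{j=0}^{n-1}\log\det(I+\lambda^{-1}B_j^*B_j)\ \ge 0.$$

**⟨Auxiliary Theorem 3⟩** Each vector appended in S4 increases $\Phi$ by more than $\log2$.

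*Proof.* For $1\le j\le n$ and $0\le j<n$, respectively, put
$$\Delta_j=\min_c\bigl(\|u_j-A_jc\|^2+\lambda|c|^2\bigr),\qquad \Delta'_j=\min_c\bigl(\|v_j-B_jc\|^2+\lambda|c|^2\bigr).$$
Let $\Delta$ be the sum of these $2n$ numbers. Use their minimizers as the coefficients $c_j$ and $c'_j$.

Put $h_j=X_j-u_j$ and $\Delta_0=\|h_0\|^2+\lambda|c_0|^2=\lambda$. Since $R_j=g_jh_{j-1}-h_j$,
$$\|R_j\|^2+3\lambda|\alpha_j|^2\le2\|h_{j-1}\|^2+2\|h_j\|^2+3\lambda\bigl(|c_{j-1}|^2+|c_j|^2\bigr)\le3(\Delta_{j-1}+\Delta_j).$$
The same calculation applies to $S_j$ and $\beta_j$, with $\Delta'_n=\lambda$. By (1), $\min Q\le6\lambda+6\Delta$. Step S4 is therefore reached only if $\Delta>\lambda$.

Appending $x$ adds the column $u_j$ to $A_j$. By the Schur complement formula, this multiplies $\det(I+\lambda^{-1}A_j^*A_j)$ by
$$1+\lambda^{-1}\Bigl(\|u_j\|^2-(A_j^*u_j)^\top(A_j^*A_j+\lambda I)^{-1}A_j^*u_j\Bigr)=1+\Delta_j/\lambda .$$
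The corresponding factor for $B_j$ is $1+\Delta'_j/\lambda$. The product of all $2n$ factors is at least $1+\Delta/\lambda>2$. ∎

#### ⟨Effects⟩

**⟨Theorem 1⟩** Suppose that Assumption 1 holds. Let $d=\dim_\eta\{\varphi(x):x\in[m]^n\}$, where $\eta=\sqrt\varepsilon/(7n)$. With probability at least $1-\delta$, the procedure answers every request within $\varepsilon$ and makes
$$O\!\left(\frac{n^6m\,d^3}{\varepsilon^2}\log^4\frac{nm}{\varepsilon\delta}\right)$$
oracle calls in total, however many requests it receives. The number of arithmetic operations per request is polynomial in this bound. The procedure does not need to know $d$.

*Proof.* Accuracy follows from Auxiliary Theorems 1 and 2. It remains to bound the length $r$ of the list.

Let $G$ be one of the $2n$ Gram matrices in $\Phi$. Split each of its $r$ functions into its projection onto the approximating subspace and an orthogonal remainder. This writes $G=G'+G''$ with both matrices positive semidefinite and
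$$\operatorname{rank}G'\le d,\qquad \operatorname{tr}G'\le r,\qquad \operatorname{tr}G''\le r\eta^2 .$$
Concavity of $\log\det$, followed by Jensen's inequality, gives
$$\log\det(I+G/\lambda)\le\log\det(I+G'/\lambda)+\frac{\operatorname{tr}G''}{\lambda}\le d\log\Bigl(1+\frac r{d\lambda}\Bigr)+\frac{r\eta^2}\lambda .$$
Since $2n\eta^2/\lambda=12/49<1/4$, Auxiliary Theorem 3 yields
$$(r-1)\log2\le2nd\log\Bigl(1+\frac r{d\lambda}\Bigr)+\frac r4 .$$
For $\kappa=r/(nd)$ this implies $0.4\kappa\le1+2\log(1+n\kappa/\lambda)$. Hence $r\le r_*$ for some $r_*=O(nd\log(n/\varepsilon))$.

The capacity doubles only when the list is full, so $N\le2r_*$ always. In particular S4 is performed $O(r_*)$ times, and every request is eventually answered. At capacity $N$ the procedure makes at most $25nmN^2s_N$ calls. Summing over powers of two gives
$$O\bigl(nm\,r_*^2\,(r_*+\log(nm/\delta))/\lambda^2\bigr),$$
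which is within the stated bound. ∎

### Second Example Embodiment

This embodiment treats price optimization with single-point feedback.

#### ⟨Problem Setting⟩

Each product has price levels $1,\dots,m$, from cheapest to dearest. A *customer* is a strict total order $\succ$ on $([n]\times[m])\cup\{0\}$, where $0$ means no purchase. The only restriction is that $(i,a)\succ(i,a+1)$. At a price vector $x\in[m]^n$, she selects her best option among $0,(1,x_1),\dots,(n,x_n)$.

In each round the seller chooses $x$, a new customer is drawn independently from an unknown population $P$, and her selection is observed. Let $\chi_{i,x}$ be the indicator that she buys $i$. Demand and profit are
$$q_i(x)=\mathbb E\,\chi_{i,x},\qquad f(x)=\sum_iw_i(x_i)\,q_i(x),$$
where the margins $w_i(a)\in[-1,1]$ are known.

Choosing a set of discounts is the case $m=2$. Assortment optimization is also a case of $m=2$, in which every option $(i,2)$ is ranked below $0$.

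Define the dimension of the population by
$$d_P(\eta)=\dim_\eta\{\chi_{i,x}:i\in[n],\ x\in[m]^n\}\quad\text{in }L^2(P).$$
Adding latent variables to the probability space does not change this number, because an approximating subspace can be projected back onto $L^2(P)$.

#### ⟨Effects⟩

**⟨Theorem 2⟩** There is an algorithm, given only $n,m,\varepsilon,\delta$, with the following property for every population $P$. With probability at least $1-\delta$, it answers every request $x$ with a vector satisfying $\|\hat q(x)-q(x)\|_1\le\varepsilon$, and it uses
$$\tilde O(n^9m^2d^3/\varepsilon^2),\qquad d=d_P\bigl(\sqrt\varepsilon/(7n^{3/2})\bigr),$$
customers in total. The work per request is polynomial in this bound. By requesting every point of a nonempty feasible set $L\subseteq[m]^n$, it finds $\hat x\in L$ with $f(\hat x)\ge\max_Lf-2\varepsilon$.

*Proof.* Fix a product $i$ and a level $a$. Let $\Omega$ consist of the customers who prefer $(i,a)$ to $0$ and to every $(j,m)$ with $j\ne i$. Let $\nu$ be the restriction of $P$ to $\Omega$. Put
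$$g_{i,b}=1,\qquad g_{j,b}=\mathbf 1[(i,a)\succ(j,b)]\quad(j\ne i).\tag{3}$$
Then $g_{j,m}=1$ on $\Omega$.

Every customer who buys $i$ at level $a$ belongs to $\Omega$. Hence $\varphi(x)$, extended by zero, equals $\chi_{i,x}$ whenever $x_i=a$. Also, $\varphi(x)$ does not depend on $x_i$. Consequently $\dim_\eta\{\varphi(x)\}\le d_P(\eta)$.

The functions $g_{j,b}$ take values in $\{0,1\}$ and are nondecreasing in $b$. Therefore
$$\varphi(x)\varphi(y)=\varphi(x\wedge y),$$
where $\wedge$ is the coordinatewise minimum. To implement Assumption 1, offer $x\wedge y$ with coordinate $i$ reset to $a$, and record whether $i$ is bought.

Run one copy of Theorem 1 for each pair $(i,a)$, with accuracy $\varepsilon/n$ and failure probability $\delta/(nm)$. Answer a request $x$ using the copies $(i,x_i)$. Every profit is then estimated within $\varepsilon$, so maximizing the estimate loses at most $2\varepsilon$. ∎

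#### Example 2-1: Finitely many customer types

**⟨Corollary 1⟩** If $P$ is supported on $K$ orders, the algorithm of Theorem 2 uses $\tilde O(n^9m^2K^3/\varepsilon^2)$ customers. The same holds if some $K$ orders have total probability at least $1-\varepsilon/(49n^3)$.

*Proof.* Take the span of the indicators of the $K$ orders. If the other orders have total probability $\rho$, this span is within $\sqrt\rho$ of every $\chi_{i,x}$. ∎

Suppose that $P$ is supported on $K$ orders and that $K$ and a budget $T$ are given. Take $\delta=1/T$, choose $\varepsilon$ to fit the budget, and stop if the budget runs out. Up to logarithmic factors, the expected optimization error is then at most
$$\frac{n^{9/2}mK^{3/2}}{\sqrt T}.$$
Thus the $T^{-1/2}$ rate of Patent Literature 1, with a polynomial coefficient, holds for these populations without submodularity.

#### Example 2-2: An arbitrary population

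**⟨Corollary 2⟩** Every population satisfies $d_P(\eta)\le(nm)^{O(n^{1/3}\log(1/\eta))}$. For fixed $\delta$, the algorithm therefore uses $\exp(O(n^{1/3}\log(nm)\log(n/\varepsilon)))$ customers.

*Proof.* We adapt the separation of heavy and light coordinates in NPL 14. At the cost of a factor $nm$ in dimension, it suffices to treat one family (3). Put $z_{j,b}=1-g_{j,b}$ and $\tau=n^{-1/3}/2$. Then $\varphi(x)=\mathbf 1[Z_x=0]$, where $Z_x=\sum_jz_{j,x_j}$.

Fix $x$ and construct sets $\Omega=\Omega_0\supseteq\Omega_1\supseteq\cdots$ as follows. Given $\Omega_s$, let $y_j$ be the least level $b$ such that
$$\nu(\Omega_s\cap\{z_{j,b}=1\})\le\tau\,\nu(\Omega_s).$$
Such a level exists because $z_{j,m}=0$.

- If $x_j<y_j$ for some $j$, choose one such $j$ and remove $\Omega_s\cap\{z_{j,x_j}=1\}$. On the removed set, $\varphi(x)=0$.
- Otherwise remove $W_s=\Omega_s\cap\{Z_y\le2\tau n\}$. By Markov's inequality, $W_s$ has at least half the mass of $\Omega_s$. On $W_s$ we have $Z_x\le Z_y\le n^{2/3}$.

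Either step multiplies the remaining mass by at most $1-\tau$. After $\ell=\lceil\tau^{-1}\log(4/\eta^2)\rceil$ steps, that mass is at most $\eta^2/4$. Each step is described by one of $nm+1$ symbols, and these symbols determine the sets. So at most $(nm+1)^\ell$ different sets $W_s$ occur as $x$ varies.

Let $T_D$ be the Chebyshev polynomial of degree $D$, let $H=n^{2/3}$, and put
$$h(t)=\frac{T_D(1+(1-t)/H)}{T_D(1+1/H)} .$$
The denominator is at least $\frac12(1+\sqrt{2/H})^D$. Thus $h(0)=1$ and $|h|\le\eta/2$ on $[1,H]$ for some $D=O(n^{1/3}\log(1/\eta))$.

Consider $\sum_s\mathbf 1_{W_s}h(Z_x)$, summed over steps of the second kind. Its squared distance from $\varphi(x)$ is at most $\eta^2/4+\eta^2/4$. It lies in the span of the products of a possible indicator $\mathbf 1_{W_s}$ with a monomial of degree at most $D$ in the $z_{j,b}$. This span does not depend on $x$, and its dimension is at most $(nm+1)^{\ell+D}$. ∎

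#### Example 2-3: Segments with independent utilities

Suppose that a customer has a hidden segment $\theta\in[K]$ and orders her options by almost surely distinct utilities $U_0$ and $U_{j,a}$, with $U_{j,a}$ decreasing in $a$. Given $\theta$, the variable $U_0$ and the $n$ vectors $(U_{j,a})_{a\in[m]}$ are independent. Their distributions are otherwise arbitrary. This includes mixtures of logit models and of independent probit models.

**⟨Corollary 3⟩** Such a population satisfies $d_P(\eta)\le K\exp(O(\log^2(nm/\eta)))$. For fixed $\delta$, the algorithm therefore uses $K^3\exp(O(\log^2(nm/\varepsilon)))$ customers.

*Proof.* Taking a direct sum over segments reduces the claim to $K=1$.

First let $I_1,\dots,I_l$ be independent indicators with $\Pr[I_j=0]=p_j$. In the expansion
$$\prod_jI_j=\sum_{J\subseteq[l]}\ \prod_{j\in J}(I_j-1+p_j)\prod_{j\notin J}(1-p_j),$$
the terms are orthogonal. Their squared norms, weighted by $2^{|J|}$, sum to $\prod_j(1-p_j^2)\le1$. Keeping only the terms with $|J|\le D$ therefore leaves an error of norm at most $2^{-D/2}$.

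Put $\zeta=\eta^2/(4n)$. Mark the quantiles at levels $\zeta,2\zeta,\dots$ below $1$ of all $nm+1$ utilities. The marked points and the complementary open intervals form $M=O(nm/\zeta)$ cells. Each open cell has probability at most $\zeta$ under each utility. Let
$$\chi'=\sum_{\text{cells }C}\mathbf 1[U_{i,x_i}\in C]\ \mathbf 1[U_0\text{ is below }C]\prod_{j\ne i}\mathbf 1[U_{j,x_j}\text{ is below }C].$$
This differs from $\chi_{i,x}$ only if one of the $n$ competing utilities lies in the same open cell as $U_{i,x_i}$. Hence $\|\chi'-\chi_{i,x}\|\le\sqrt{n\zeta}=\eta/2$.

Each summand is a product of independent indicators. Truncating each at degree $D=\lceil2\log_2(2M/\eta)\rceil$ adds a total error of at most $\eta/2$. The result is a polynomial of degree at most $D$ in a fixed family of $2(nm+1)M$ indicators. The space of these polynomials has dimension $\exp(O(\log^2(nm/\eta)))$. ∎

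### Third Example Embodiment

This embodiment treats multiple-point feedback. In each round a hidden state $\theta\in[K]$ is drawn independently, and several choices are observed. Given the state and the offered prices, these choices are independent. The state may be a market condition shared by customers served at the same time, or the lasting taste of one returning customer. The first reading is suggested by Example 2-3 of Patent Literature 1, in which two customers see different prices simultaneously.

#### ⟨Problem Setting⟩

**⟨Assumption 2⟩** Level $a$ has price $a$. Each customer has valuations $V_1,\dots,V_n\in\{0,\dots,m-1\}$, which are independent given $\theta$. She buys the product with the largest surplus $V_j-x_j$, provided that this surplus is nonnegative. Ties go to the smallest index.

This is the special case of Example 2-3 above with $U_0=0$ and $U_{j,a}=V_j-a+1/(j+1)$.

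**⟨Assumption 3⟩** There are arbitrary weights $\omega_{j,a}(\theta)\ge0$ with $\omega_{j,m}=0$, so that level $m$ withdraws a product. Given $\theta$, product $i$ is bought with probability
$$\frac{\omega_{i,x_i}(\theta)}{1+\sum_j\omega_{j,x_j}(\theta)}.$$

These two assumptions are used separately.

#### ⟨Effects⟩

**⟨Theorem 3⟩** Under Assumption 2, the estimation and optimization guarantees of Theorem 2 hold with $\tilde O(n^8m^3K^3/\varepsilon^2)$ rounds of two-point feedback. It suffices to observe whether each customer buys anything.

*Proof.* Let $\nu$ be the law of $\theta$, and put $g_{j,a}(\theta)=\Pr[V_j<a\mid\theta]$. Then $g_{j,m}=1$, and $F(x)$ is the probability of no purchase. If the two customers are offered $x$ and $y$, both decline with probability $\langle\varphi(x),\varphi(y)\rangle$. Theorem 1 thus applies with $d\le K$.

For $0\le u<m$ and $1\le i\le n+1$, define $y^{u,i}_j=\min\{m,\ x_j+u+\mathbf 1[j\ge i]\}$. The probability of buying $i$ with surplus $u$ is $F(y^{u,i})-F(y^{u,i+1})$. Summing over $u$ gives $q_i(x)$. It therefore suffices to estimate $F$ within $\varepsilon/(2nm)$. ∎

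**⟨Theorem 4⟩** Under Assumption 3, suppose that offers within a round may be made sequentially. Then the same guarantees hold with $\tilde O(n^9m^2K^3/\varepsilon^2)$ rounds. The number of offers in a round is random, and its conditional expectation, given the past, is at most $3$.

*Proof.* Fix $(i,a)$, and hold product $i$ at level $a$. Suppressing $\theta$, write $\omega=\omega_{i,a}$, $\mu=1+\omega$ and $W_x=\sum_{j\ne i}\omega_{j,x_j}$. On $[K]\times(0,\infty)$, put
$$\nu(\theta,dt)=\Pr[\theta]\,\omega e^{-\mu t}dt,\qquad g_{i,b}=1,\qquad g_{j,b}=e^{-t\omega_{j,b}}\quad(j\ne i).$$
The total mass is at most $1$, and
$$F(x)=\mathbb E\frac{\omega}{\mu+W_x}=q_i(x),\qquad \langle\varphi(x),\varphi(y)\rangle=\mathbb E\frac{\omega}{\mu+W_x+W_y}.$$

To implement Assumption 1, first offer $x$, and return $0$ unless $i$ is bought. If it is bought, offer $y,x,y,x,\dots$ until the outcome is either $i$ or no purchase. Return $1$ if this happens on a turn of $y$, and return $0$ otherwise.

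The stopping probabilities on the two kinds of turn are $p_x=\mu/(\mu+W_x)$ and $p_y=\mu/(\mu+W_y)$. Given $\theta$, the output therefore has mean
$$\frac{\omega}{\mu+W_x}\cdot\frac{p_y}{p_x+p_y-p_xp_y}=\frac{\omega}{\mu+W_x+W_y},$$
as required. The alternating phase starts with probability at most $p_x$, and its expected length is at most $2/p_x$. The expected number of offers is thus at most $3$.

It remains to bound the dimension. After rescaling $t$ in each state, it suffices to approximate all the functions $e^{-Wt}$, $W\ge0$, in $L^2(e^{-t}dt)$. Use zero outside $[\eta^2/3,\log(3/\eta^2)]$, which costs squared error at most $2\eta^2/3$. Cover this interval by $O(\log(1/\eta))$ dyadic intervals $[s,2s]$.

On the complex disc with center and radius $3s/2$, we have $|e^{-Wt}|\le1$. By Cauchy's estimates, the Taylor polynomial of degree $D$ about $3s/2$ has error at most $3^{-D}$ on $[s,2s]$. Piecewise polynomials of degree $O(\log(1/\eta))$ therefore suffice, and $d=O(K\log^2(1/\eta))$. Now run $nm$ copies of Theorem 1, as in the proof of Theorem 2. ∎

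The second customer in Theorem 3 cannot be dispensed with.

**⟨Theorem 5⟩** Consider the populations satisfying Assumption 2 with $m=3$ and $K\le n$, and take margins $w_i(a)=a/3$. Suppose that an algorithm with single-point feedback uses $T$ customers and, for each such population, finds a $1/(7n)$-optimal price vector with probability at least $2/3$. Then $T\ge n^{\Omega(\log n)}$.

*Proof.* Let $k=\lfloor\log_2n\rfloor$. Describe a customer by a sign $\sigma\in\{-1,1\}$ and a vector $z\in\{0,1\}^{n-1}$. Her valuations are $(z,0)$ if $\sigma=-1$ and $(2z,2)$ if $\sigma=1$. Let $P_0$ be uniform on these pairs.

For $J\subseteq[n-1]$ with $|J|=k$, put $\psi_J=\sigma(-1)^{\sum_{j\in J}z_j}$, and let $P_J$ have density $1+\psi_J$ with respect to $P_0$. Under $P_J$, conditioning on $z_J$ fixes $\sigma$ and leaves the other bits independent. So $P_J$ satisfies Assumption 2 with $2^k\le n$ states.

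For a price vector $x$, let $S=\{j<n:x_j=1\}$. If $z_S\ne0$, a customer of either sign pays $1$. If $z_S=0$, she pays nothing when $\sigma=-1$. When $\sigma=1$ she pays at most $2$, with equality if $x_n=2$. Under $P_J$, therefore,
$$3f(x)\le1+\mathbb E_{P_J}\bigl[\sigma\,\mathbf 1[z_S=0]\bigr]=1+2^{-|S|}\,\mathbf 1[J\subseteq S],$$
with equality if $x_n=2$. Any $x$ with $S\ne J$ loses at least $2^{-k}/6>1/(7n)$. The algorithm must thus identify $J$.

Let $M=\binom{n-1}k$. A price vector divides the customers into $n+1$ events $E_0,\dots,E_n$ according to their choices. The functions $\psi_J$ are orthonormal under $P_0$, so Bessel's inequality gives
$$\sum_J\bigl(P_J(E_o)-P_0(E_o)\bigr)^2\le P_0(E_o).$$
Averaged over $J$, the total variation distance between the laws of one choice under $P_J$ and $P_0$ is consequently at most
$$\frac12\sum_o\sqrt{P_0(E_o)/M}\le\frac12\sqrt{(n+1)/M}.$$

Couple the runs under $P_0$ and $P_J$ until their first different observation. The run under $P_0$ does not depend on $J$. Hence the average success probability is at most
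$$\frac1M+\frac T2\sqrt{\frac{n+1}M}.$$
For $M\ge6$, this forces $T\ge\sqrt{M/(n+1)}=n^{\Omega(\log n)}$. ∎

For this class and accuracy, Corollary 3 gives a matching upper bound. The sample complexity is therefore $n^{\Theta(\log n)}$ with single-point feedback, while it is polynomial in $n$ with two-point feedback.

### Other Example Embodiments

Theorem 1 also applies to the scalar noisy evaluation oracle of Patent Literature 1. Let $f(S)=\Pr[R\cap S\ne\emptyset]$ be a coverage function, where the random set $R\subseteq[n]$ takes $K$ values. Suppose that unbiased evaluations of $f$ in $[0,1]$ are available.

Take $m=2$ and $g_{j,1}=\mathbf 1[j\notin R]$. The inner product associated with sets $S$ and $S'$ is then $1-f(S\cup S')$. Hence $\tilde O(n^6K^3/\varepsilon^2)$ evaluations estimate $f$ within $\varepsilon$ on every set. This is a noisy counterpart of the reconstruction from exact values in NPL 18.

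**(Supplementary Note 1)** In Corollary 1 and Theorems 3 and 4, each request takes polynomial time (expected time in Theorem 4). Any search heuristic can therefore use the method as an $\varepsilon$-accurate demand oracle, with a polynomial bound on the total number of rounds. Exhaustive search takes exponential time, and assortment optimization is NP-hard even when the orders and their probabilities are given (NPL 17).

**(Supplementary Note 2)** Experiments may use any vector in $[m]^n$, even when the final answer is constrained to $L$. Profit lost during the experiments is not bounded here. The polynomial exponents and the exponent $1/3$ are not claimed to be optimal. Any better bound on $d_P$ immediately improves the guarantee of the same algorithm.
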